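# Exact Orders of Convergence for Dual Approximations to Convex Control Problems

Claude

*Autonomous unpublished manuscript*

We determine the worst-case $L^2$ order, on fixed grids, of Hager's three dual finite element schemes for strongly convex control problems with linear dynamics and convex state and control constraints. The data are smooth, and Slater's condition is the only constraint qualification. (The second scheme is defined only for affine state constraints.) For splines of degree $k-1\ge1$ with knots of multiplicity $d$, the $i$-th scheme has order $(2k-2)/(2k+1)$ if $i+d=2$, order $(2k-2)/(2k-1)$ if $i+d=3$, and order $1$ if $i+d\ge4$. A single example shows that all these orders are sharp.

## Introduction

Hager [6], extending [4], discretizes the Lagrange dual of a convex control problem in three ways. The first scheme uses the original multipliers and is listed there as slowly convergent. The other two change to smoother unknowns, at the price of affine state constraints in the second and a differential equation in the third. The analysis [6, 7] rests on Lipschitz continuity of the multipliers, which comes from an independence condition on the binding constraints [5]. That condition excludes even an active bound on the position of a double integrator.

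We ask whether regular multipliers are needed at all, and how much each change of variables gains. We keep the smoothness, strong convexity and Slater hypotheses of [6] and drop independence. The state constraints may then have any order, the contact sets are arbitrary, and the multipliers may be nonunique and discontinuous. For piecewise polynomials of degree $k-1\ge1$ and class $C^{k-1-d}$, the exact worst-case orders of the $L^2$ error in the state–control pair are:

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Scheme 1 | $(2k-2)/(2k+1)$ | $(2k-2)/(2k-1)$ | $1$ |
| Scheme 2 | $(2k-2)/(2k-1)$ | $1$ | $1$ |
| Scheme 3 | $1$ | $1$ | $1$ |

Thus order one is reached although a jump can in general be approximated in $L^2$ only to order $1/2$. Moreover, each change of variables is worth exactly one unit of knot multiplicity. Continuous linear elements give the orders $2/5$, $2/3$ and $1$, while with continuous cubics the first scheme matches the other two.

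The first-order estimates for Euler's method in [2, 3] require first-order state constraints and independence. A related method that dualizes only the dynamics is studied in [8]. We know of no earlier first-order estimate for the three schemes without independence, and no earlier identification of the fractional orders. The latter are a form of locking [1]. They come from spreading an atom of the multiplier over a layer, an effect that also produces fractional rates for penalty methods [10].

The paper is arranged as follows:

Section 1 — States the problem and proves a complementarity inequality that replaces multiplier regularity.

Section 2 — Describes the schemes and states the main theorems.

Section 3 — Reduces the error to two residuals.

Section 4 — Constructs approximate multipliers.

Section 5 — Proves the upper bounds.

Section 6 — Proves the lower bounds.

## 1. Duality and Complementarity

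We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$, and $H^j$ for the Sobolev spaces. With $z=(x,u)$, the problem is

$$\text{(C)}\qquad \text{minimize } C(z)=\int_0^1 f(z(t),t)\,dt$$

$$\text{subject to}\quad \dot x=Ax+Bu,\quad x(0)=x_0,\quad K_c(u(t),t)\le0,\quad K_s(x(t),t)\le0,$$

where $K_c$ and $K_s$ are vector valued. The following hypotheses hold throughout.

(1.1) The matrices $A(t)$, $B(t)$ are Lipschitz, and $f$, $K_c$, $K_s$, $\nabla_xK_s$ are of class $C^2$.

(1.2) The components of $K_c(\cdot,t)$ and $K_s(\cdot,t)$ are convex, and $\nabla_z^2f\ge\alpha I$ everywhere for some $\alpha>0$.

(1.3) Some continuous control $\bar u$ and its trajectory satisfy all inequality constraints strictly on $[0,1]$.

A *dual point* is a triple $(p,\lambda,\nu)$ with $p$ of bounded variation, $0\le\lambda\in L^1$, and $\nu$ nondecreasing with $\nu(1)=0$. We put $\mu=d\nu$, with the normalization $\nu(t)=-\mu[t,1]$ for $t<1$, and $[\nu,g]=\int_{[0,1]}g^Td\mu$. The dual function $\mathscr L(p,\lambda,\nu)$ is the infimum of

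$$\mathscr J(z)=C(z)+\langle p,\dot x-Ax-Bu\rangle+\langle\lambda,K_c(u)\rangle+[\nu,K_s(x)]$$

over bounded $u$ and absolutely continuous $x$ with $x(0)=x_0$.

We use the following results of [9] and [6, Theorem 1.1, Lemma 2.7, Theorem A2]. Problem (C) has a unique solution $z^*=(x^*,u^*)$, and $u^*$ is bounded. Let $f_x$, $f_u$, $D=\nabla_uK_c$ and $G=\nabla_xK_s$ be evaluated along $z^*$, and set

$$M=A^TG^T+\dot G^T,\qquad \kappa(t)=-K_c(u^*(t),t),\qquad y(t)=-K_s(x^*(t),t).$$

There is a dual point $(p^*,\lambda^*,\nu^*)$ with $\mathscr L=C(z^*)$ and $\langle\lambda^*,\kappa\rangle=[\nu^*,y]=0$. Together with an absolutely continuous function $q^*$, it satisfies almost everywhere

$$p=G^T\nu-q,\qquad \dot q+A^Tq=M\nu-f_x,\qquad q(1)=0,\tag{1.4}$$

$$f_u-B^Tp+D^T\lambda=0.\tag{1.5}$$

We fix one such point. The letter $c$ denotes constants that may depend on the problem, this point and the polynomial degree, but not on the grid.

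The functions $x^*$, $y$, $G$ and $q^*$ are Lipschitz. Also $\lambda^*$ is bounded, by (1.3) and the inequality

$$(B^Tp^*-f_u)^T(\bar u-u^*)=\lambda^{*T}D(\bar u-u^*)\le\lambda^{*T}K_c(\bar u).$$

The next theorem shows that complementary slackness nearly persists when multiplier and constraint are evaluated at different times. Comparing the optimality conditions at two times is a familiar step in regularity theory; see [14]. Here we retain the slack terms and integrate over both times.

THEOREM 1.1. *There is a finite positive measure $\sigma$ on $(0,1)$ such that, for every interval $I=(a,b)\subset(0,1)$,*

$$\iint_{I\times I}\big\{|u^*(t)-u^*(s)|^2+\lambda^*(s)^T\kappa(t)\big\}\,ds\,dt+\int_I\big[(\tau-a)y(b)+(b-\tau)y(a)\big]^Td\mu^*(\tau)\le|I|^3\sigma(I).\tag{1.6}$$

Proof. We omit the stars. Take $s<t$ outside a null set, and put

$$v=u(t)-u(s),\qquad e(t)=\lambda(t)^T\partial_tK_c(u(t),t),\qquad E=(t-s)(t-s+|v|).$$

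Convexity and complementary slackness give

$$\lambda(s)^TD(s)v\le\lambda(s)^TK_c(u(t),s)\le-\lambda(s)^T\kappa(t)-(t-s)e(s)+cE,$$

$$-\lambda(t)^TD(t)v\le\lambda(t)^TK_c(u(s),t)\le-\lambda(t)^T\kappa(s)+(t-s)e(t)+cE.$$

Since $B$, $G$, $q$ and $\dot y+GBu=-GAx-\partial_tK_s$ are Lipschitz,

$$B(t)^Tp(t)-B(s)^Tp(s)=B(t)^TG(t)^T\mu[s,t)+O(t-s),$$

$$G(t)B(t)v=-(\dot y(t)-\dot y(s))+O(t-s).$$

Moreover, $(f_u(t)-f_u(s))^Tv\ge\alpha|v|^2-cE$. Subtract (1.5) at $s$ from (1.5) at $t$, multiply by $v$, and insert these relations. After Young's inequality we obtain

$$\frac\alpha2|v|^2+\lambda(s)^T\kappa(t)+\lambda(t)^T\kappa(s)+(\dot y(t)-\dot y(s))^T\mu[s,t)\le(t-s)(g(t)-g(s)).\tag{1.7}$$

Here $g(t)=e(t)+ct+c|\mu|[0,t)$ is bounded, $|\mu|$ being the sum of the components of $\mu$.

Integrate (1.7) over $a<s<t<b$. By Fubini's theorem, the last term on the left contributes

$$\int_I\big[(\tau-a)(y(b)-y(\tau))-(b-\tau)(y(\tau)-y(a))\big]^Td\mu(\tau).$$

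Because $y^Td\mu=0$, this is the last integral in (1.6), which is nonnegative. Hence

$$\iint_{a<s<t<b}(t-s)(g(t)-g(s))\,ds\,dt\ge0\quad\text{for all }a<b.$$

Mollifications of $g$ inherit this property, and shrinking $(a,b)$ to a point shows that their derivatives are nonnegative. Thus $g$ agrees almost everywhere with a bounded nondecreasing function. The double integral is then at most $|I|^3dg(I)$, so a multiple of $dg$ serves as $\sigma$. ■

COROLLARY 1.2. *We have $u^*,f_x,M\in H^1$ and $x^*,G\in H^2$.*

Proof. Let $u_\epsilon$ be a mollification of $u^*$ of radius $\epsilon$, and let $I=(t-\epsilon,t+\epsilon)$. Then

$$|\dot u_\epsilon(t)|^2\le c\epsilon^{-4}\iint_{I\times I}|u^*(s)-u^*(s')|^2\,ds\,ds'\le c\,\sigma(I)/\epsilon.$$

The integral over $\epsilon<t<1-\epsilon$ is bounded independently of $\epsilon$, so $u^*\in H^1$. The rest follows from the state equation and (1.1). ■

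## 2. Dual Approximations

The *gap* of a dual point is $\Delta=C(z^*)-\mathscr L(p,\lambda,\nu)$. Suppose it is finite. Since $\mathscr J-\frac\alpha2\|\cdot\|^2$ is convex, all minimizing sequences of $\mathscr J$ converge in $L^2$ to one limit $\tilde z=(\tilde x,\tilde u)$, and $\mathscr J(z)-\mathscr L\ge\frac\alpha2\|z-\tilde z\|^2$. This limit is the approximation to $z^*$; in [6, Section 2] it is computed by pointwise minimization. We have

$$\Delta=\mathscr J(z^*)-\mathscr L+\langle\lambda,\kappa\rangle+[\nu,y]\ \ge\ \frac\alpha2\|\tilde z-z^*\|^2+[\nu,y].\tag{2.1}$$

Fix $k\ge2$ and $1\le d\le k$. Take any grid on $[0,1]$ whose intervals have length at most $h$. Let $S$ consist of the piecewise polynomials of degree at most $k-1$ and class $C^{k-1-d}$, scalar or vector valued. A negative exponent means that no continuity is imposed.

The schemes (3.11)–(3.13) of [6] maximize $\mathscr L$ over the following sets of dual points.

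*Scheme 1.* The functions $p,\lambda,\dot\nu$ lie in $S$, with $p$ continuous and $\nu$ absolutely continuous.

*Scheme 2* (for $K_s$ affine in $x$, so that $G$ is known). The functions $q,\lambda,\nu$ lie in $S$, with $q$ continuous and $q(1)=0$, and $p=G^T\nu-q$.

*Scheme 3.* The functions $\tilde x,\lambda,\nu$ lie in $S$, with $\tilde x$ continuous and $\tilde x(0)=x_0$. One finds $(p,q,\tilde u)$ from (1.4)–(1.5), all coefficients being evaluated along $(\tilde x,\tilde u)$ instead of $z^*$. The triple is feasible if this solution exists on $[0,1]$, and then $(\tilde x,\tilde u)$ minimizes $\mathscr J$ [6, Lemma 2.7].

In every scheme we impose the spline conditions on $\nu$ only on $[0,1)$. The jump at $t=1$, which $\nu^*$ can have even under independence, is left free. In [6] it is eliminated from Scheme 1 by partial maximization.

Let $\Gamma_i$ be the infimum of $\Delta$ in Scheme $i$. A *near-maximizer* is a feasible point with $\Delta\le\Gamma_i+h^3$. This includes all maximizers, and we need not know that one exists. Define

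$$\gamma=\begin{cases}(2k-2)/(2k+1),& i+d=2,\\ (2k-2)/(2k-1),& i+d=3,\\ 1,& i+d\ge4.\end{cases}$$

THEOREM 2.1. *Assume (1.1)–(1.3), and let $K_s$ be affine in $x$ if $i=2$. For every grid with $h$ sufficiently small, $\Gamma_i\le ch^{2\gamma}$, and every near-maximizer of Scheme $i$ satisfies*

$$\|\tilde x-x^*\|+\|\tilde u-u^*\|\le ch^\gamma.$$

In Section 6 we define double integrator problems $(\mathrm P_\tau)$ satisfying (1.1)–(1.3). They have polynomial data and one affine state constraint, which is binding only at $t=\tau$.

THEOREM 2.2. *Consider $(\mathrm P_{1/2})$. For each $i,k,d$ there is $c'>0$ such that the following hold for small $h$.*

(a) *There is a grid with interval lengths in $[c'h,h]$ on which every near-maximizer satisfies $\|\tilde u-u^*\|\ge c'h^\gamma$.*

(b) *On the uniform grid with an odd number $1/h$ of intervals, $\Gamma_i\ge c'h^{2\gamma}$. If $\gamma<1$, every near-maximizer on this grid satisfies $\|\tilde x-x^*\|\ge c'h^\gamma$.*

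No other fixed linear space of multipliers gives a better worst-case gap than second order. This is analogous to Korovkin's limit for positive operators [11].

THEOREM 2.3. *There is an absolute constant $c'>0$ with the following property. For every linear space $W$ of measures on $[0,1]$ of dimension $N\ge1$, there is $\tau\in[\frac14,\frac34]$ such that every dual point of $(\mathrm P_\tau)$ with $d\nu\in W$ has $\Delta\ge c'N^{-2}$.*

For the proofs, set $l=k-d+1$ in Scheme 1 and $l=k-d$ in Schemes 2 and 3. Every feasible $\nu$ has $l$ bounded derivatives on $(0,1)$. If $\gamma<1$, then $i\le2$, $l\in\{k-1,k\}$, and

$$\gamma\,(l+\tfrac12)=k-1.\tag{2.2}$$

## 3. Abstract Error Estimates

Like (2.1), the first lemma is a standard type of estimate for dual methods; compare [7, Section 4] and [8].

LEMMA 3.1. *Let $(p,\lambda,\nu)$ be a dual point with $\lambda$ bounded and $p=G^T\nu-q$, where $q\in H^1$ and $q(1)=0$. Then*

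$$\Delta\le\langle\lambda,\kappa\rangle+[\nu,y]+\frac1{2\alpha}\Big(\|f_x+\dot q+A^Tq-M\nu\|^2+\|f_u-B^Tp+D^T\lambda\|^2\Big).$$

Proof. Let $\rho$ be the pair of functions inside the norms, and let $z-z^*=(\xi,v)$ with $\xi(0)=0$. Integration by parts gives

$$[\nu,G\xi]=-\langle\nu,\dot G\xi+G\dot\xi\rangle,\qquad\langle q,\dot\xi\rangle=-\langle\dot q,\xi\rangle.$$

Hence the first variation of $\mathscr J$ at $z^*$ is $\langle\rho,z-z^*\rangle$. Strong convexity yields $\mathscr J(z)\ge\mathscr J(z^*)-\|\rho\|^2/(2\alpha)$. Now use the identity in (2.1). ■

For given $\nu$, let $(p_\nu,q_\nu)$ solve the linear system (1.4). By Gronwall's inequality,

$$\|q_\nu-q^*\|_\infty\le c\|\nu-\nu^*\|_{L^1}.\tag{3.1}$$

Define

$$r=f_u-B^Tp_\nu+D^T\lambda,\qquad R(\lambda,\nu)=\langle\lambda,\kappa\rangle+[\nu,y]+\|r\|^2.$$

Let $S'$ be the space of derivatives of the continuous members of $S$. It consists of the piecewise polynomials of degree at most $k-2$ and class $C^{k-2-d}$. With distances taken in $L^2$, put

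$$\varepsilon_1=\operatorname{dist}(\dot p_\nu,S'),\qquad\varepsilon_2=\operatorname{dist}(\dot q_\nu,S'),\qquad\varepsilon_3=h^{3/2}.$$

LEMMA 3.2. *Let $\lambda$ and $\nu$ be bounded by a fixed constant and satisfy the sign, monotonicity and spline conditions of Scheme $i$. If $i=3$, assume also that $R(\lambda,\nu)+h$ is sufficiently small. Then $\Gamma_i\le c\,(R(\lambda,\nu)+\varepsilon_i^2)$.*

Proof. For $i=1$, let $v\in S'$ be nearest to $\dot p_\nu$, and set $p=p_\nu(1^-)-\int_t^1v$ and $q=q_\nu+p_\nu-p$. For $i=2$, let $v\in S'$ be nearest to $\dot q_\nu$, and set $q=-\int_t^1v$. In both cases we obtain a feasible point with $q(1)=0$ and $\|q-q_\nu\|_{H^1}\le c\varepsilon_i$, and Lemma 3.1 applies.

Let $i=3$. Since $\dot x^*\in H^1$ is Hölder continuous with exponent $1/2$, estimate (A1) of the Appendix gives a continuous $\tilde x\in S$ with $\|\tilde x-x^*\|_\infty\le c\varepsilon_3$. Adding a constant, we arrange $\tilde x(0)=x_0$. Put $\tilde G=\nabla_xK_s(\tilde x,\cdot)$. Then $|\tilde G-G|\le c\varepsilon_3$, and integration by parts against the monotone function $\nu$ gives

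$$\Big|\int_t^1(\dot{\tilde G}-\dot G)^T\nu\,ds\Big|\le c\varepsilon_3.$$

By strong convexity, the control equation determines $\tilde u(t)$ as a Lipschitz function of $q(t)$, and

$$|\tilde u-u^*|\le c\,(|r|+\varepsilon_3+|q-q_\nu|).$$

So the equation for $q$ has a local solution starting from $t=1$. The function $r$ is uniformly bounded. As long as $|q-q_\nu|\le1$ on $[t,1]$, the control $\tilde u$ is therefore bounded there, and

$$|q(t)-q_\nu(t)|\le c\varepsilon_3+c\int_t^1(|q-q_\nu|+|r|)\,ds.$$

Gronwall's inequality gives $|q-q_\nu|\le c(\varepsilon_3+\|r\|)<1$. The solution thus extends to $[0,1]$, and $\|\tilde z-z^*\|\le c(\varepsilon_3+\|r\|)$.

Taylor's formula at the minimizer $\tilde z$ now gives

$$\mathscr J(z^*)-\mathscr L\le c\,(\|\tilde z-z^*\|^2+\|\tilde x-x^*\|_\infty^2),$$

and (2.1) finishes the proof. ■

## 4. Approximation of the Multipliers

We apply the same positive averaging operator to $\lambda^*$ and $\nu^*$. The individual errors may be large, but they cancel in (1.5).

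Let $\delta=1/N$, where $N\ge2$ is an integer and $\delta\ge(2k+3)h$. Put $s_j=j\delta$, and let $\bar\phi_j$ denote the mean of a function $\phi$ over $(s_{j-1},s_j)$. For $1\le j<N$, Lemma A1 provides a monotone spline $V_j$ of degree $l$ that rises from $0$ to $1$ within $\omega_j=[s_j-\delta/2,s_j+\delta/2]$. Define

$$Q\phi=\bar\phi_1+\sum_{j=1}^{N-1}(\bar\phi_{j+1}-\bar\phi_j)V_j.$$

On $\omega_j$ this is a convex combination of $\bar\phi_j$ and $\bar\phi_{j+1}$. Hence $Q\phi(t)=\int\chi(t,s)\phi(s)\,ds$, where

$$0\le\chi\le1/\delta,\qquad\int\chi(t,s)\,ds=1,\qquad\chi(t,s)=0\ \text{ for }|t-s|>2\delta.$$

Set $\nu=Q\nu^*$ on $[0,1)$ and $\nu(1)=0$. This function meets the conditions of the scheme. The measure $d\nu$ consists of $\sum_{j<N}a_j\,dV_j$ and a mass $a_N$ at $t=1$, where

$$a_j=\int\big(1-|\tau-s_j|/\delta\big)_+\,d\mu^*(\tau)\ge0,\qquad\sum_j|a_j|\le c.$$

LEMMA 4.1. *There is a uniformly bounded $\lambda\in S$, $\lambda\ge0$, such that $R(\lambda,\nu)\le c\delta^2$ if $l<k$, and $R(\lambda,\nu)\le c\delta^2+c(h/\delta)^{2k}$ if $l=k$.*

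Proof. First take $\lambda=Q\lambda^*$. Summing (1.6) over the intervals $(s_j-4\delta,s_j+4\delta)\cap(0,1)$ gives

$$\frac1\delta\iint_{|t-s|\le3\delta}\big\{|u^*(t)-u^*(s)|^2+\lambda^*(s)^T\kappa(t)\big\}\,ds\,dt\le c\delta^2.\tag{4.1}$$

In particular, $\langle\lambda,\kappa\rangle\le c\delta^2$.

Let $t\in\omega_j$. The weight defining $a_j$ is at most $(\tau-s_{j-1})/\delta$ on $(s_{j-1},t)$ and at most $(s_{j+1}-\tau)/\delta$ on $(t,s_{j+1})$. Also $y(t)^T\mu^*\{t\}=0$. Applying (1.6) to these two intervals, we get

$$y(t)^Ta_j\le8\delta^2\sigma(s_{j-1},s_{j+1}).$$

Likewise $y(1)^Ta_N\le\delta^2\sigma(s_{N-1},1)$. Each $dV_j$ is a probability measure on $\omega_j$, so $[\nu,y]\le c\delta^2$.

Monotonicity of $\nu^*$ gives $\|\nu-\nu^*\|_{L^1}\le c\delta$. By (3.1) and the Lipschitz continuity of $G$ and $q^*$, it follows that $|p_\nu-Qp^*|\le c\delta$. Therefore

$$r(t)=\int\chi(t,s)\big\{f_u(t)-B(t)^Tp^*(s)+D(t)^T\lambda^*(s)\big\}\,ds+O(\delta).$$

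By (1.5) at $s$, the expression in braces is $O(\delta+|u^*(t)-u^*(s)|)$. Jensen's inequality and (4.1) give $\|r\|\le c\delta$. This settles the case $l<k$, since then $\lambda\in S$.

If $l=k$, the degree of $\lambda$ is too high by one, and we use a one-sided approximation in the spirit of [12]. Let $\Pi$ be the projector onto $S$ from the Appendix. Working componentwise, put

$$\hat\lambda=\Pi\lambda+\sum_\beta\Big(\sup_{\operatorname{supp}\beta}|\lambda-\Pi\lambda|\Big)\beta,$$

where $\beta$ runs over the B-splines of $S$. On $\omega_j$ we have $|\lambda^{(k)}|\le c\delta^{-k}(\bar\lambda^*_j+\bar\lambda^*_{j+1})$. So (A1) gives

$$0\le\hat\lambda(t)-\lambda(t)\le ch^k\sup_{|s-t|\le2kh}|\lambda^{(k)}(s)|\le c\Big(\frac h\delta\Big)^k\frac1\delta\int_{|s-t|\le3\delta}\lambda^*(s)\,ds.$$

By (4.1), $\langle\hat\lambda,\kappa\rangle\le c\delta^2$. Replacing $\lambda$ by $\hat\lambda$ changes $r$ by $O((h/\delta)^k)$. ■

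## 5. Error Estimates

It remains to measure how well the adjoint equation can be satisfied in $S$. With $\Phi=f_x+A^Tq_\nu$, we have on $(0,1)$

$$\dot q_\nu=M\nu-\Phi,\qquad\dot p_\nu=G^T\dot\nu-A^TG^T\nu+\Phi,\tag{5.1}$$

the second formula being used only for Scheme 1.

LEMMA 5.1. *Let $\nu$ be as in Section 4. If $\gamma=1$, then $\varepsilon_i\le ch$. If $\gamma<1$, then*

$$\varepsilon_i\le ch+ch^{k-1}\delta^{1/2-l}\Big(\sum_{j<N}|a_j|^2\Big)^{1/2}.$$

Proof. We may assume $i\le2$. Let $U_t=[t-kh,t+kh]\cap[0,1]$. By (A1), it suffices to bound the distance in $L^\infty(U_t)$ from the relevant function in (5.1) to $S'$, and then to take the $L^2$ norm in $t$.

For $\phi\in H^1$, the oscillation of $\phi$ on $U_t$ is at most $(2kh)^{1/2}\|\dot\phi\|_{L^2(U_t)}$. Its $L^2$ norm in $t$ is thus at most $2kh\|\dot\phi\|$. By Corollary 1.2, the functions $\Phi$, $M$, $A^TG^T$ and $\dot G$ are uniformly bounded in $H^1$.

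On $U_t$, replace $\Phi$, $M$ and $A^TG^T$ by their values at $t$. In the term $G^T\dot\nu$, replace $G$ by its tangent line at $t$. Since $|\nu|\le c$, and $h|\dot\nu|\le c$ in Scheme 1, the error is bounded by a multiple of the four oscillations. It contributes $ch$.

What remains is a constant plus a combination, with coefficients $O(|a_j|)$, of the functions associated with $V_j$ in Lemma A2. If $\gamma=1$, it lies in $S'$. Otherwise, its distance from $S'$ on $U_t$ is at most

$$ch^{k-1}\delta^{-l}\sum_{j<N,\ |t-s_j|\le\delta}|a_j|,$$

because the other $V_j$ are constant on $U_t$. Taking the $L^2$ norm gives the result. ■

Proof of Theorem 2.1. Take $N=\lfloor h^{-\gamma}/(2k+3)\rfloor$. For small $h$ we have $(2k+3)h^\gamma\le\delta\le ch^\gamma$. If $\gamma<1$, then (2.2) gives $h^{k-1}\le\delta^{l+1/2}$; when $l=k$, this also implies $(h/\delta)^k\le\delta$.

Lemmas 4.1 and 5.1 therefore give $R+\varepsilon_i^2\le c\delta^2$ in every case. Lemma 3.2 bounds $\Gamma_i$, and (2.1) bounds the error. ■

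REMARK 5.2. Suppose $\nu^*$ is Lipschitz on $[0,1)$, as it may be taken to be under the independence condition [6, Theorem 1.2]. Then $\sum_{j<N}|a_j|^2\le c\delta$, and the same proof gives order $1-1/k$ for $i+d=2$ and order $1$ for $i+d\ge3$. We do not claim sharpness in this smaller class.

## 6. Lower Bounds

Let $X=\{\phi\in H^2:\phi(0)=\dot\phi(0)=0\}$, with the $H^2$ inner product. For $\tau\in[\frac14,\frac34]$, let $\xi\in X$ represent evaluation at $\tau$. Then $\xi^{(4)}-\ddot\xi+\xi$ is the unit mass at $\tau$, so $\xi\in C^2[0,1]$. Put

$$\psi(t)=\xi(\tau)+\dot\xi(\tau)(t-\tau)-\big(1+\tfrac12\|\ddot\xi\|_\infty\big)(t-\tau)^2,$$

and consider

$$(\mathrm P_\tau)\qquad\text{minimize }\frac12\int_0^1(x_1^2+x_2^2+u^2)\,dt,\qquad\dot x_1=x_2,\quad\dot x_2=u,\quad x(0)=0,\quad x_1\ge\psi.$$

The function $y=\xi-\psi$ satisfies $(t-\tau)^2\le y\le c(t-\tau)^2$. The control $\ddot\xi+2$ verifies (1.3). For feasible $x_1$ we have $(\xi,x_1-\xi)_X=x_1(\tau)-\psi(\tau)\ge0$, so $z^*=(\xi,\dot\xi,\ddot\xi)$.

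Consider a dual point with finite gap. Since $\mathscr J$ is quadratic, its first variation in any fixed direction tends to zero along a minimizing sequence. In the sense of distributions on $(0,1)$, this gives

$$\tilde x_1=\dot p_1+\dot\nu,\qquad\tilde x_2=\dot p_2+p_1,\qquad\tilde u=p_2.\tag{6.1}$$

Hence, for $\phi\in C_c^\infty(0,1)$,

$$\int\phi\,d\mu-\phi(\tau)=\langle\tilde z-z^*,(\phi,\dot\phi,\ddot\phi)\rangle.\tag{6.2}$$

Together with complementary slackness, this shows that $\mu^*$ is the unit mass at $\tau$. From (2.1), and from (6.2) with a fixed cutoff function equal to $1$ on $[\frac14,\frac34]$, we get

$$\tfrac12\|\tilde z-z^*\|^2+\int(t-\tau)^2d\mu\le\Delta,\qquad\mu[0,1]\ge1-c\Delta^{1/2}.\tag{6.3}$$

The last constant is absolute.

LEMMA 6.1. *Let $\gamma<1$, and let $U$ be a union of grid intervals of length at least $h/2$. Every feasible point of the scheme for $(\mathrm P_\tau)$ with finite gap satisfies*

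$$h^{k-1}\|\nu^{(l)}\|_{L^2(U)}\le c\,(\|\tilde x-x^*\|+h).$$

Proof. Here $i\le2$ and $G$ is constant. So $p$, and by (6.1) also $\tilde x$, is a polynomial of degree at most $k-1$ on each grid interval. Differentiating (6.1) there gives

$$\nu^{(k)}=\tilde x_1^{(k-1)},\qquad\nu^{(k-1)}=\tilde x_1^{(k-2)}-\tilde x_2^{(k-1)}.$$

On each interval of $U$, apply the inverse inequality for polynomials to $\tilde x$ minus the mean of $x^*$, and also to $\tilde x_1$. Since $x^*$ is Lipschitz, the piecewise derivatives satisfy

$$h^{k-1}\|\tilde x^{(k-1)}\|_{L^2(U)}\le c(\|\tilde x-x^*\|+h),\qquad h^{k-1}\|\tilde x_1^{(k-2)}\|_{L^2(U)}\le ch\|\tilde x_1\|.$$

As $l\in\{k-1,k\}$, the lemma follows. ■

Proof of Theorem 2.2(a). We use a grid that draws the multiplier to the right of $\tau=1/2$. Let $0<\theta\le1/4$, and put

$$\delta=h^\gamma,\qquad b=\tau+\theta\delta,\qquad h'=\theta^{1/\gamma}h\le\theta\delta.$$

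Divide $[b-\delta,b]$ into $\lceil\delta/h\rceil$ equal intervals. Divide the rest of $[0,1]$ into intervals with lengths in $[h'/2,h']$. The constants $c$ below are independent of $\theta$, and $h$ is small depending on $\theta$.

*Step 1. The gap is $O(\theta^2\delta^2)$.* Let $\delta'=(2k+3)\theta\delta$. Take the ramp $V$ of Lemma A1 on $\omega=[b+\delta',b+2\delta']$, and try $\nu=V-1$. Then $[\nu,y]\le c\theta^2\delta^2$ and $\|\nu-\nu^*\|_{L^1}\le c\theta\delta$. Since $GB=0$, we have $r=B^T(q_\nu-q^*)$. Thus $R\le c\theta^2\delta^2$ by (3.1).

In (5.1) the matrices are constant and $\Phi$ is uniformly Lipschitz. By (A1), the error in projecting $\Phi$ onto $S'$ is $O(h)$ on a set of measure $O(\delta)$ and $O(h')$ elsewhere. Its norm is at most $c(h\delta^{1/2}+h')\le c\theta\delta$.

For $i\le2$, the terms involving $V$ lie in $S'$ if $\gamma=1$. If $\gamma<1$, note that every patch $\tilde T$ in (A1) that meets $\omega$ lies in $[b,1]$. By Lemma A2 and (2.2), these terms contribute at most

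$$c\,(h')^{k-1}(\delta')^{1/2-l}\le c\theta\delta.$$

Lemma 3.2 now gives $\Gamma_i+h^3\le c\theta^2\delta^2$ for each $i$.

From here on, $\nu$ and $\mu$ belong to a near-maximizer. By (6.3),

$$\|\tilde z-z^*\|\le c\theta\delta,\qquad\int(t-\tau)^2d\mu\le c\theta^2\delta^2,\qquad\mu[0,1]\ge\tfrac12.\tag{6.4}$$

*Step 2. The multiplier is displaced.* For $s>0$, let $F(s)=\mu\{t:t<b-s\delta\}$. Chebyshev's inequality gives

$$F(s)\le c\theta^2/s^2\qquad(s\ge2\theta).\tag{6.5}$$

We claim that $\|F^{(j)}\|_{L^2(0,1)}\le c\theta$ for some $1\le j\le k+1$. If $\gamma=1$, then $[b-\delta,b]$ is a single grid interval, and $F^{(k+1)}=0$ on $(0,1)$. If $\gamma<1$, then $h=o(\delta)$, and Lemma 6.1, (6.4) and (2.2) give

$$\|F^{(l)}\|_{L^2(0,1)}=\delta^{l-1/2}\|\nu^{(l)}\|_{L^2(b-\delta,b)}\le c\theta\,\delta^{l+1/2}h^{1-k}=c\theta.$$

By Taylor's formula, $F$ is within $c\theta$ of a polynomial of degree at most $k$ on $(0,1)$. By (6.5), this polynomial is $O(\theta)$ on $(\sqrt\theta,2\sqrt\theta)$. By scaling and equivalence of norms, it is $O(\theta)$ on $(0,2\sqrt\theta)$. Hence $F\le c\theta$ on $(0,\sqrt\theta)$, and with (6.5),

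$$\int(b-t)_+\,d\mu=\delta\int_0^\infty F(s)\,ds\le c\theta^{3/2}\delta.$$

We now fix $\theta$ so small that

$$\int(t-\tau)\,d\mu\ge\theta\delta\,\mu[0,1]-c\theta^{3/2}\delta\ge\theta\delta/4.\tag{6.6}$$

*Step 3. The displacement affects the control.* Choose $\Psi\in C_c^\infty(-2,2)$ with $\Psi(s)=s$ on $[-1,1]$. For $0<\eta\le1/4$, put $\phi(t)=\eta\Psi((t-\tau)/\eta)$. Then

$$|\phi(t)-(t-\tau)|\le c(t-\tau)^2/\eta,\qquad\|\phi\|_{H^1}\le c\eta^{1/2},\qquad\|\ddot\phi\|\le c\eta^{-1/2}.$$

From (6.2), (6.4) and (6.6),

$$\theta\delta/4-c\theta^2\delta^2/\eta\le c\eta^{1/2}\theta\delta+c\eta^{-1/2}\|\tilde u-u^*\|.$$

Fix $\eta$ with $c\eta^{1/2}\le1/8$. For small $h$ we obtain $\|\tilde u-u^*\|\ge c'\delta$. ■

Proof of Theorem 2.2(b). Let $\delta=h^\gamma$ and take a near-maximizer. Theorem 2.1 and (6.3) give $\mu[0,1]\ge1/2$ and $\int(t-\tau)^2d\mu\le\Delta\le c\delta^2$.

Case 1. $\gamma=1$.

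The point $\tau$ is the center of an open grid interval $T$, on which $\dot\nu$ is a nonnegative polynomial of degree at most $k-1$. Using equivalence of norms on $T$ and $|t-\tau|\ge h/2$ off $T$, we get

$$\tfrac12\le\mu[0,1]\le ch^{-2}\int(t-\tau)^2d\mu\le ch^{-2}(\Gamma_i+h^3).$$

Hence $\Gamma_i\ge c'h^2$.

Case 2. $\gamma<1$.

Choose $\Psi\in C_c^\infty(-2,2)$ with $\Psi^{(l-1)}=1$ on $[-1,1]$, so that $|\Psi^{(l-1)}(s)-1|\le cs^2$. Let $\rho$ be a sufficiently large fixed multiple of $\delta$. Integrating by parts $l-1$ times, we find

$$\tfrac14\le\int\Psi^{(l-1)}\Big(\frac{t-\tau}\rho\Big)d\mu\le c\rho^{l-1/2}\|\nu^{(l)}\|.$$

Lemma 6.1 and (2.2) give $\|\tilde x-x^*\|+h\ge c'h^{k-1}\delta^{1/2-l}=c'\delta$. Since $h=o(\delta)$, the bound for the state follows. The bound for $\Gamma_i$ then follows from (6.3). ■

Proof of Theorem 2.3. For $0\le j\le N$, put $\tau_j=\frac14+\frac j{2N}$ and $U_j=\{t:|t-\tau_j|<\frac1{4N}\}$. These intervals are disjoint. Suppose each $(\mathrm P_{\tau_j})$ has a dual point with $\mu_j\in W$ and gap less than $c'N^{-2}$.

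By (6.3), $\mu_j$ has total mass at least $1-c\sqrt{c'}$, and mass at most $16c'$ outside $U_j$. For small $c'$ the matrix $(\mu_j(U_{j'}))$ is strictly diagonally dominant. Then $W$ contains $N+1$ linearly independent measures, a contradiction. ■

## Appendix. Splines

We use standard facts from [13, Chapters 4 and 6]. Let $\Sigma$ be $S$, $S'$, or the space of continuous members of $S$. Its B-splines are nonnegative, sum to one, and are each supported in at most $k$ consecutive grid intervals.

For a grid interval $T$, let $\tilde T$ be its union with the $k-1$ nearest intervals on each side, as far as these exist. The local dual functionals of the B-splines define a linear projector $\Pi$ of $L^\infty$ onto $\Sigma$ such that

$$\|\phi-\Pi\phi\|_{L^\infty(T)}\le c\inf_{v\in\Sigma}\|\phi-v\|_{L^\infty(\tilde T)},\tag{A1}$$

with $c$ depending only on $k$.

LEMMA A1. *Let $\omega\subset[0,1]$ be an interval of length $\delta$, and suppose that the grid intervals meeting it have length at most $\delta/(2k+3)$. There is a nondecreasing piecewise polynomial $V$ on the grid, of degree $l$ and class $C^{l-1}$, which equals $0$ up to the left end of $\omega$ and $1$ from its right end on. It satisfies $|V^{(j)}|\le c\delta^{-j}$ for $0\le j\le l$. We call $V$ a ramp.*

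Proof. Divide $\omega$ into $2l+3$ equal closed pieces, and choose a grid point in each of the $l+1$ even-numbered pieces. If $l=0$, let $V$ be the left continuous unit step at the chosen point. Otherwise let $\dot V$ be the B-spline with these knots and integral one. The knots are at least $\delta/(2l+3)$ apart, which gives the bounds. ■

LEMMA A2. *Let $V$ be a ramp, $U\subset[0,1]$ an interval, and $t\in U$. Consider the function $V$ if $i=2$, and the functions $V$, $\dot V$, $(\cdot-t)\dot V$ if $i=1$. If $\gamma=1$, they belong to $S'$. If $\gamma<1$, their distances from $S'$ in $L^\infty(U)$ are at most $c|U|^{k-1}\delta^{-l}$.*

Proof. Here $l=k+2-i-d$, and the listed functions have degree at most $l$ and class $C^{k-1-d}$. If $\gamma=1$, then $l\le k-2$, so they lie in $S'$.

Otherwise $l\ge k-1$ and $|V^{(k-1)}|\le c\delta^{-l}$. Let $P$ be the Taylor polynomial of $V$ at $t$ of degree $k-2$. Then $P$ and $(\cdot-t)\dot P$ approximate $V$ and $(\cdot-t)\dot V$ as required. It remains to treat $\dot V$ when $i=1$. It lies in $S'$ if $l=k-1$, and if $l=k$ its own Taylor polynomial of degree $k-2$ gives the bound. ■

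## References

1. I. Babuška, M. Suri, On locking and robustness in the finite element method. *SIAM J. Numer. Anal.* 29 (1992), 1261–1293.
2. J. F. Bonnans, A. Festa, Error estimates for the Euler discretization of an optimal control problem with first-order state constraints. *SIAM J. Numer. Anal.* 55 (2017), 445–471.
3. A. L. Dontchev, W. W. Hager, The Euler approximation in state constrained optimal control. *Math. Comp.* 70 (2001), 173–203.
4. W. W. Hager, The Ritz–Trefftz method for state and control constrained optimal control problems. *SIAM J. Numer. Anal.* 12 (1975), 854–867.
5. W. W. Hager, Lipschitz continuity for constrained processes. *SIAM J. Control Optim.* 17 (1979), 321–338.
6. W. W. Hager, Convex control and dual approximations. Part I. *Control and Cybernetics* 8 (1979), No. 1.
7. W. W. Hager, Convex control and dual approximations. Part II. *Control and Cybernetics* 8 (1979), No. 2.
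8. W. W. Hager, G. D. Ianculescu, Dual approximations in optimal control. *SIAM J. Control Optim.* 22 (1984), 423–465.
9. W. W. Hager, S. K. Mitter, Lagrange duality theory for convex control problems. *SIAM J. Control Optim.* 14 (1976), 843–856.
10. M. Hintermüller, A. Schiela, W. Wollner, The length of the primal-dual path in Moreau–Yosida-based path-following methods for state constrained optimal control. *SIAM J. Optim.* 24 (2014), 108–126.
11. P. P. Korovkin, *Linear Operators and Approximation Theory*. Hindustan Publishing, Delhi, 1960.
12. U. Mosco, G. Strang, One-sided approximation and variational inequalities. *Bull. Amer. Math. Soc.* 80 (1974), 308–312.
13. L. L. Schumaker, *Spline Functions: Basic Theory*, 3rd ed. Cambridge University Press, 2007.
14. I. A. Shvartsman, R. B. Vinter, Regularity properties of optimal controls for problems with time-varying state and control constraints. *Nonlinear Anal.* 65 (2006), 448–474.
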